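# DeconCP: Conditional Coverage on the True Embedding in Spiked Models, and Its Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimensions, conditional conformal methods localize on a learned embedding, and their guarantees are transferred to the true embedding by assuming that the two are close. We determine what is possible when they are not. The data are i.i.d., and the covariates consist of a signal of strength $\ell$ in an unknown subspace of fixed dimension, plus isotropic Gaussian noise. The latent law is arbitrary apart from second and fourth moment bounds, and the law of the response given the covariates is arbitrary. The dimension $p$ lies between order $n$ and a power of $n$. We require coverage $1-\alpha$ on every Gaussian neighborhood of bandwidth $h$ in the true embedding whose mass exceeds a fixed floor. The price of this requirement is the expected excess over the oracle set when the score is independent of the covariates.

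Let $\kappa=\lim n\ell^2/p$. For $\kappa<1$, the minimax price is bounded away from zero. For $\kappa>1$, it equals
$$n^{-\frac12\min\{1,\;h^2(\kappa-1)\}+o(1)}.$$
A polynomial-time method, DeconCP, attains this rate using principal components that are inconsistent and, when $p/n\to\infty$, asymptotically orthogonal to the true subspace. When $p$ is proportional to $n$, the same threshold governs coverage conditional on each value of an unobserved factor in a bounded set, provided the response depends on the factor only through the covariates.

## 1 Introduction

Conformal prediction turns a score $S(x,y)$ and calibration data $(X_i,Y_i)_{i\in[n]}$ into a set $\hat C(X_{n+1})$ that contains $Y_{n+1}$ with probability at least $1-\alpha$ (Papadopoulos et al., 2002). This probability averages over the test input. Requiring it at every input forces uninformative sets (Vovk, 2013; Barber et al., 2021), so Gibbs et al. (2025) require it under a class of covariate shifts instead.

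When $X\in\mathbb R^p$ is high-dimensional, the shifts of interest often act on a low-dimensional embedding $\pi(X)$. The SpeedCP method of Liu et al. (2025) calibrates with a kernel on an estimate $\hat\pi(X)$, such as the leading principal components. Their guarantee for neighborhoods of the true embedding carries an additional error term, governed by the difference between the kernel evaluated at $\hat\pi(X)$ and at $\pi(X)$. In high dimensions this difference need not vanish. The loss of coverage is then real: in Section 3, a rule with exactly 90% coverage given $\hat\pi(X)$ has 71% coverage on a neighborhood of $\pi(X)$.

Our objective is to find out when coverage on the **true** embedding can be guaranteed, with no assumption on the law of $Y\mid X$, and what the guarantee costs.

It turns out that the embedding need not be recovered. Under isotropic Gaussian noise, the error of principal component analysis (PCA) points in a uniformly random direction. No fixed law of $Y\mid X$, however complicated, depends appreciably on such a direction. The estimated embedding therefore behaves like the true one plus independent measurement error, jointly with the score. The covariance of this error can be estimated, and its effect on coverage can be removed by deconvolution.

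**Contributions.** We work in the spiked model of Assumptions 2.1 and 2.2, with signal-to-noise ratio $\kappa=\lim n\ell^2/p$.

- *Method:* For $\kappa>1$, we estimate the coverage of every score threshold on every neighborhood of the true embedding with non-negligible mass, at a polynomial rate (Proposition 2.4).
- *Algorithm:* DeconCP converts these estimates into a threshold that is valid on all such neighborhoods, for all $n$ beyond a bound that is uniform over the model. The threshold is no larger than that of an oracle working at a slightly stricter level (Theorem 2.5).
- *Theory:* The exponent of DeconCP is optimal among all methods, and for $\kappa<1$ no method has vanishing price (Theorem 2.6). For $p$ proportional to $n$, the same dichotomy holds for coverage given an unobserved continuous factor in a bounded set (Theorem 2.7).

**Related Literature.** Localized conformal methods (Guan, 2023; Hore and Barber, 2025) and recent analyses of conditional coverage (Bao et al., 2026; Min et al., 2026) condition on quantities available in the calibration sample. Pournaderi (2026) studies calibration on a linear sketch under covariate shift. Zheng et al. (2026) construct sets for a latent variable itself, whereas our sets are for the response.

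The boundary $\kappa=1$ is the spectral threshold of Baik et al. (2005). We use the eigenvector limits of Benaych-Georges and Nadakuditi (2011). Lee et al. (2010) describe the distortion of principal component scores on new observations. Onatski et al. (2013) and Perry et al. (2018) show that a spike below the threshold cannot be detected reliably. Our lower bound uses the truncated moment method from that literature, but it must also work above the threshold, where the spike is visible and labels are observed.

Deconvolution kernels go back to Stefanski and Carroll (1990) and Fan and Truong (1993). Polynomial rates for very smooth functionals under known noise appear in Butucea and Comte (2009). The closest methodological idea is that of Sawaya et al. (2024), who deconvolve an inconsistent index estimate to learn the link function of a single-index model. We assume no model for the response, and use instead a random projection argument in the spirit of Diaconis and Freedman (1984). To our knowledge, the threshold and the exponent for conditional coverage are new.

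## 2 Methods

The pairs $(X_i,Y_i)_{i\in[n+1]}$ are i.i.d. from $P$. The real-valued score function is fixed or trained on separate data, and $S_i=S(X_i,Y_i)$. It may already include an adaptive correction, such as a kernel quantile fit on another sample.

**Assumption 2.1 (Latent model).** For an unknown $\Theta\in\mathbb R^{p\times K}$ with orthonormal columns,
$$X=\sqrt{1+\ell}\,\Theta T+Z,\qquad Z\sim N(0,I_p-\Theta\Theta^\top)\text{ independent of }T,$$
where $\mathbb E[TT^\top]\succeq I_K$ and $\mathbb E|T|^4\le B$. The law of $T$ is otherwise arbitrary, and so is the law of $Y\mid X$. We write $\mathcal P$ for this class.

The true embedding $\pi(X)=T=\Theta^\top X/\sqrt{1+\ell}$ consists of the population principal components. It is defined up to rotation. The known number $\ell$ is a lower bound on the strength of the weakest spike.

**Assumption 2.2 (Scaling).** The rank $K$, the level $\alpha\in(0,1)$ and the bandwidth $h>0$ are fixed, as are $B>K(K+2)$ and a mass floor $0<\mu<(1+h^{-2})^{-K/2}$. Moreover,
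$$n=O(p),\qquad \log p=O(\log n),\qquad n\ell^2/p\to\kappa\in(0,\infty).$$

The conditions on $B$ and $\mu$ ensure that the problem is nontrivial for standard Gaussian $T$. Let $\psi(t)=\exp\{-|t|^2/(2h^2)\}$, and define the local mass and local miscoverage
$$D(w)=\mathbb E[\psi(T-w)],\qquad F_q(w)=\mathbb E[\psi(T-w)\mathbf 1\{S>q\}].$$
As in Liu et al. (2025), draw $W'\sim N(\pi(X_{n+1}),h^2I_K)$, which the method does not see. We call a method **valid** if
$$\mathbb P\big(Y_{n+1}\in\hat C(X_{n+1})\mid W'=w\big)\ge1-\alpha\quad\text{for all }P\in\mathcal P\text{ and all }w\text{ with }D(w)\ge\mu.\tag{1}$$
Equivalently, $\mathbb E[\psi(T_{n+1}-w)\mathbf 1\{Y_{n+1}\notin\hat C(X_{n+1})\}]\le\alpha D(w)$.

### 2.1 Algorithm: DeconCP

Suppose $\kappa>1$, and set
$$\sigma^2=\frac1{\kappa-1},\qquad \beta=\frac12\min\{1,h^2(\kappa-1)\},\qquad r=n^{-\beta+\tau},\tag{2}$$
where $\tau\in(0,\beta)$ is fixed. Split the calibration indices into a set $I_2$ of size $\lceil n/\log n\rceil$ and its complement $I_1$. Labels are needed only on $I_2$.

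#### 2.1.1 Measuring the Embedding Error

Let $\mathbf X$ have rows $X_i$, $i\in I_1$, and let $(\mathbf U,\Lambda)$ be the top $K$ eigenpairs of $\mathbf X\mathbf X^\top$. The principal directions are $\hat\Theta=\mathbf X^\top\mathbf U\Lambda^{-1/2}$. Write the polar decomposition $\sqrt{1+\ell}\,\Theta^\top\hat\Theta=OH^{1/2}$, with $O$ orthogonal. For a new observation,
$$\tilde T:=H^{-1/2}\hat\Theta^\top X=O^\top T+H^{-1/2}\hat\Theta^\top Z.\tag{3}$$
Given $\hat\Theta$, the last term is Gaussian with covariance $V=H^{-1}-I_K/(1+\ell)$.

Although $H$ involves $\Theta$, it can be estimated. With $\Sigma=\mathbb E[XX^\top]$, put
$$M_1=\hat\Theta^\top(\Sigma-I)\hat\Theta,\qquad M_2=\hat\Theta^\top(\Sigma-I)^2\hat\Theta/(1+\ell).$$
We show in Appendix B.1 that $H=M_1M_2^{-1}M_1$.

Divide $I_2$ into $2\lceil8\log n\rceil$ equal blocks, ignoring any remainder. Let $E_j$ be the mean of $X_iX_i^\top\hat\Theta-\hat\Theta$ over block $j$. Let $\hat M_1$ be the entrywise median of the matrices $\hat\Theta^\top E_j$. Let $\hat M_2$ be the entrywise median of the symmetric parts of $E_{2j-1}^\top E_{2j}/(1+\ell)$. Set
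$$\hat H=\hat M_1\hat M_2^{-1}\hat M_1,\qquad \hat V=\hat H^{-1}-I_K/(1+\ell),\qquad \hat T_i=\hat H^{-1/2}\hat\Theta^\top X_i .$$

**Proposition 2.3.** Under Assumptions 2.1 and 2.2 with $\kappa>1$, fix $\tau_0>0$. Uniformly over $\mathcal P$, with probability $1-O(1/n)$,
$$cI\preceq V\preceq(\sigma^2+\tau_0)I,\qquad cI\preceq H\preceq CI,\qquad\|\hat H-H\|\le\frac{C\log^2n}{\sqrt n}.$$

Thus the embedding error does not vanish, but its covariance is learned at nearly the parametric rate.

#### 2.1.2 Deconvolution for Constructing Prediction Sets

Let $\gamma_h=N(0,h^{-2}I_K)$, so that $\psi(t)=\int e^{i\omega\cdot t}\gamma_h(d\omega)$. With $\rho^2=\log n/\max\{h^2,\sigma^2\}$, define
$$\hat\psi(t)=\int_{|\omega|\le\rho}\cos(\omega\cdot t)\,e^{\omega^\top\hat V\omega/2}\,\gamma_h(d\omega),\qquad
\hat F_q(w)=\frac1{|I_2|}\sum_{i\in I_2}\hat\psi(\hat T_i-w)\mathbf 1\{S_i>q\},$$
and let $\hat D=\hat F_{-\infty}$.

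**Proposition 2.4.** Under Assumptions 2.1 and 2.2 with $\kappa>1$, uniformly over $\mathcal P$ and over score functions, with probability $1-O(\log n/n)$,
$$\sup_{q\in[-\infty,\infty]}\ \sup_{w\in\mathbb R^K}|\hat F_q(w)-F_q(Ow)|\le r/2 .$$

The unknown rotation $O$ is harmless, because (1) concerns all centers $w$ at once.

> **Algorithm 1 (DeconCP).**
> 1. Compute $\hat\Theta$ on $I_1$.
> 2. Compute $\hat H$, $\hat V$ and $\hat T_i$ on $I_2$. If $\hat H$ is undefined or not positive definite, return the whole label space.
> 3. Let $\hat q$ be the smallest $q\in\{-\infty\}\cup\{S_i:i\in I_2\}$ such that $\hat F_q(w)\le\alpha\hat D(w)-3r$ whenever $\hat D(w)\ge\mu-r$. If there is none, set $\hat q=\infty$.
> 4. Return $\hat C(x)=\{y:S(x,y)\le\hat q\}$.

**Computational Complexity.** The functions $F_q$ are $1/h$-Lipschitz, and the set $\{D\ge\mu\}$ is bounded uniformly over $\mathcal P$. We may therefore restrict $w$ to a grid of mesh $1/n$ in the ball of radius $\log n$, and evaluate $\hat\psi$ to accuracy $1/n$. The proofs below use only error $r$ in Proposition 2.4, which leaves room for these approximations. For fixed $K$, the running time is polynomial in $n$ and $p$.

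### 2.2 Coverage Under Latent Shift

An oracle that knows $P$ and the true embedding would use the threshold
$$q^*(\alpha,\mu)=\min\{q:F_q(w)\le\alpha D(w)\text{ whenever }D(w)\ge\mu\}.$$

**Theorem 2.5.** Suppose Assumptions 2.1 and 2.2 hold with $\kappa>1$. There is $n_0$, independent of $P$ and of the score, such that DeconCP satisfies (1) for every $n\ge n_0$. Moreover, for every $P\in\mathcal P$, with probability $1-O(\log n/n)$,
$$q^*(\alpha,\mu)\ \le\ \hat q\ \le\ q^*(\alpha-10r/\mu,\ \mu-2r).$$

The left inequality says that coverage also holds conditionally on the calibration sample, with the stated probability.

To compare methods, take labels in $[0,1]$ and $S(x,y)=y$. Let $\mathcal P_0\subset\mathcal P$ contain the laws under which $Y$ is uniform and independent of $X$. On $\mathcal P_0$ the score needs no correction, and the oracle set is $[0,1-\alpha]$. Define the **price of validity**
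$$\Delta_n=\inf_{\hat C\text{ valid}}\ \sup_{P\in\mathcal P_0}\ \mathbb E\,\mathrm{Leb}\big(\hat C(X_{n+1})\setminus[0,1-\alpha]\big).\tag{4}$$
The infimum allows randomized methods, arbitrary measurable sets depending on $x$, any use of the labels, and unlimited computation. We count the part outside the oracle set because total length would not distinguish the oracle from a coin toss between $\emptyset$ and $[0,1]$.

**Theorem 2.6.** Suppose Assumptions 2.1 and 2.2 hold.

1. If $\kappa<1$, then $\liminf_n\Delta_n>0$.
2. If $\kappa>1$, then $\Delta_n=n^{-\frac12\min\{1,\,h^2(\kappa-1)\}+o(1)}$.

We can also condition on a latent variable without smoothing. Consider the factor model
$$X=\sqrt\ell\,\Theta W+Z',\qquad Z'\sim N(0,I_p)\text{ independent of }W,\qquad Y\perp W\mid X.\tag{5}$$
Here $\mathbb E[WW^\top]\succeq I_K$ and $\mathbb E|W|^4\le B$. The matrix $\Theta$ and the laws of $W$ and $Y\mid X$ are unknown, and $W$ is never observed. Conditioning on $W_{n+1}=w$ means drawing the test input from $N(\sqrt\ell\,\Theta w,I_p)$. This is defined for every $w$, including values outside the support of $W$.

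**Theorem 2.7.** In model (5), fix $K,\alpha,\ell,w_{\max}$ and $B>K(K+2)$, and let $n\ell^2/p\to\kappa\in(0,\infty)$. Consider the requirement
$$\mathbb P\big(Y_{n+1}\in\hat C(X_{n+1})\mid W_{n+1}=w\big)\ge1-\alpha\quad\text{for all }|w|\le w_{\max}\text{ and all laws in (5)}.\tag{6}$$

1. If $\kappa>1$, there are a threshold rule satisfying (6) and a sequence $\epsilon_n\to0$ with the following property. For every law in (5), with probability $1-O(\log n/n)$, the threshold is at most the smallest one that has conditional miscoverage at most $\alpha-\epsilon_n$ for all $|w|\le w_{\max}$ under that law. In particular, the price (4), with (5) and (6) in place of $\mathcal P$ and (1), tends to zero.
2. If $\kappa<1$, this price is bounded away from zero.

Averaging (6) over $w$ gives coverage under every shift of the factor law supported in the ball of radius $w_{\max}$.

## 3 Examples

The following illustrations are closed-form calculations.

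**Calibrating on the Estimated Embedding.** Let $K=1$, $T\sim N(0,1)$ and $S=T$. In the limit, (3) gives $\tilde T=T+\sigma\xi$ up to sign, with $\xi$ standard Gaussian. Hence $\mathrm{Var}(T\mid\tilde T)=1/\kappa$. The conditional quantile of $S$ given $\tilde T$ has exact coverage at every value of the estimated embedding. Its coverage given $W'=w$ is
$$\Phi\left(\frac{\Phi^{-1}(1-\alpha)-w/\{\sqrt\kappa(1+h^2)\}}{\sqrt{1-1/\{\kappa(1+h^2)\}}}\right),$$
where $\Phi$ is the standard normal distribution function. For $\alpha=0.1$, $\kappa=2$, $h=1/2$ and $w=3/2$, this is $0.71$.

**Three Regimes.** Theorem 2.6 has two boundaries.

| Signal-to-noise ratio | Price of validity |
|---|---|
| $\kappa<1$ | bounded away from zero |
| $1<\kappa<1+h^{-2}$ | $n^{-h^2(\kappa-1)/2+o(1)}$ |
| $\kappa\ge1+h^{-2}$ | $n^{-1/2+o(1)}$ |

In the middle regime, coverage is certified on neighborhoods narrower than the error $\sigma$ of the embedding. In the last regime, the exponent is that of estimating a single quantile.

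**A Nearly Orthogonal Embedding.** Take $p=n^2$, $\ell=2\sqrt n$ and $h=1$, so that $\kappa=4$. By Proposition 2.3, $\|\Theta^\top\hat\Theta\|^2=O(n^{-1/2})$ with probability tending to one. The price is nevertheless $n^{-1/2+o(1)}$.

## 4 Limitations and Future Directions

(1) The noise is Gaussian and isotropic with known variance. Rotational invariance is used throughout, and other noise laws, including topic models, need a new argument. (2) The validity of DeconCP comes from concentration and a safety margin. It requires i.i.d. data and $n\ge n_0$, and we have neither optimized $n_0$ nor tested the method numerically. (3) We do not treat $\kappa=1$ or determine the $n^{o(1)}$ factors. (4) Theorem 2.7 uses compactness, so it gives neither a rate nor an efficient algorithm.

# Appendix

## A Notation and Random Matrix Background

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\xi$ for a standard Gaussian vector. Constants $c,C>0$ may depend on the scaling in Assumption 2.2 and on parameters declared fixed, but never on $P$ or the score. All $o(\cdot)$ bounds are deterministic. "With high probability" means with probability $1-O(n^{-2})$.

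For a data matrix with $N=(1+o(1))n$ rows, put
$$\delta=\sqrt{N/p},\qquad a=\delta(1+\ell),\qquad x(s)=\delta+s+1/s.$$
Then $\delta\le C$, $\delta\ell\to\sqrt\kappa$, $c\le a\le C$ and $\ell\ge c$. Note that $\delta$ may tend to zero. In coordinates adapted to $\Theta$, we have $\mathbf X=[\sqrt{1+\ell}\,\mathbf T,\ \mathbf Z]$ with $\mathbf Z$ standard Gaussian. Therefore
$$\mathbf X\mathbf X^\top=p\Big\{I+\delta\Big(\mathbf G+\frac aN\mathbf T\mathbf T^\top\Big)\Big\},\qquad\mathbf G=\frac{\mathbf Z\mathbf Z^\top-pI}{p\delta}.\tag{7}$$

We use three known facts.

**(F1)** By Gaussian isoperimetry, if a set of matrices has probability at least $1/2$, then $\mathbf Z$ is within Frobenius distance $\epsilon\sqrt N$ of it with probability at least $1-e^{-\epsilon^2N/2}$. If $\|\mathbf G\|\le C$ and $\epsilon\le1$, such a move changes $\mathbf G$ by $O(\epsilon)$ in operator norm.

**(F2)** For fixed $s>1$, with high probability,
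$$\|\mathbf G\|\le C,\qquad\lambda_{\max}(\mathbf G)\le\delta+2+o(1),\qquad\frac1N\mathrm{tr}\,(x(s)-\mathbf G)^{-1}=\frac1{\delta+s}+o(1).$$
The edge bounds follow from Davidson and Szarek (2001, Theorem II.13). Along subsequences on which $\delta$ converges, the trace formula is the law of Marchenko and Pastur (1967), or of Bai and Yin (1988) when $\delta\to0$. The probability bound follows from (F1), with $\epsilon\to0$ slowly.

**(F3)** (Benaych-Georges and Nadakuditi, 2011, Theorems 2.1 and 2.2.) Suppose $\delta$ converges. Let $e_1,\dots,e_K$ be deterministic and orthonormal, and fix $s_1>\dots>s_K>1$. For $j\le K$, the $j$th eigenvalue of $\mathbf G+\sum_k(\delta+s_k)e_ke_k^\top$ is $x(s_j)+o_P(1)$. The next eigenvalue is $\delta+2+o_P(1)$. The top $K$ unit eigenvectors satisfy $(u_j\cdot e_k)^2\to\mathbf 1\{j=k\}(1-s_j^{-2})$ in probability.

## B Analysis of DeconCP

### B.1 Proof of Proposition 2.3

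**The covariance $V$.** Take $N=|I_1|$. Every vector in the range of $\hat\Theta$ equals $\mathbf X^\top u$ for some $u$ in the range of $\mathbf U$. Its two components are $\sqrt{1+\ell}\,\mathbf T^\top u$ and $\mathbf Z^\top u$. Hence the extreme eigenvalues of $V$ are the extreme values, over such $u$, of
$$\frac{|\mathbf Z^\top u|^2}{(1+\ell)^2|\mathbf T^\top u|^2}=\frac{|u|^2+\delta\,u^\top\mathbf Gu}{a^2|\mathbf T^\top u|^2/N}.\tag{8}$$

Fix a small $\epsilon>0$. By Chebyshev's inequality, the eigenvalues of $\mathbf T^\top\mathbf T/N$ lie in $[1-\epsilon,\sqrt B+\epsilon]$ with probability $1-O(1/n)$. Condition on such a $\mathbf T$. By compactness, it suffices to prove an exponentially small failure probability along any subsequence on which $\delta$ and these eigenvalues converge.

First replace the eigenvalues by fixed distinct numbers $c_j\ge1$, within $3\epsilon$ of their limits, keeping the singular vectors of $\mathbf T$. Let $s_j=\lim(ac_j-\delta)$, so that $s_j\ge c_j\sqrt\kappa$. By (F3), the top $K$ eigenvalues of $\mathbf G+(a/N)\mathbf T\mathbf T^\top$ are separated from the others by at least $\sqrt\kappa+1/\sqrt\kappa-2-o_P(1)$.

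Also by (F3), both quadratic forms on the right of (8) are asymptotically diagonal in the basis $(u_j)$. Up to $o_P(1)$, the diagonal entries of the denominator are $a^2c_j(1-s_j^{-2})$, and those of the numerator are
$$1+\delta\{x(s_j)-(\delta+s_j)(1-s_j^{-2})\}=(\delta+s_j)^2/s_j^2 .$$
The limiting ratios therefore satisfy
$$c\le\frac{c_j}{s_j^2-1}\le\frac{c_j}{c_j^2\kappa-1}\le\frac1{\kappa-1}.$$

By (F1), with probability $1-e^{-cn}$ the actual $\mathbf Z$ is within $\epsilon\sqrt N$ of a matrix for which these conclusions hold up to $\epsilon$. Restoring the actual $\mathbf Z$ and $\mathbf T$ changes $\mathbf G$ and $\mathbf T/\sqrt N$ by $O(\epsilon)$. By the eigenvalue gap and the Davis–Kahan theorem, the top eigenspace and the extreme values of (8) change by $O(\epsilon)$. Taking $\epsilon$ small proves the bounds on $V$. The bounds on $H$ follow from $H^{-1}=V+I/(1+\ell)$.

**The estimate $\hat H$.** Condition on a $\hat\Theta$ satisfying these bounds. The matrix $C_0=O^\top\{\mathbb E[TT^\top]-I/(1+\ell)\}O$ has eigenvalues in $[c,C]$. Direct substitution gives
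$$M_1=H^{1/2}C_0H^{1/2},\qquad M_2=H^{1/2}C_0^2H^{1/2}.$$
Thus $H=M_1M_2^{-1}M_1$, and this formula is Lipschitz near $(M_1,M_2)$.

Write $U=\hat\Theta^\top X$. We have $\mathbb E|U|^4\le C$, and $\mathbb E(v\cdot X)^4\le C(v^\top\Sigma v)^2$ for every $v$. By Cauchy–Schwarz, each column of $XU^\top$ has covariance at most $C\Sigma$. Moreover, $\|\Sigma\|\le C(1+\ell)$ and $\mathrm{tr}\,\Sigma^2\le C\{p+(1+\ell)^2\}$. Each column of $\mathbb E E_j=(\Sigma-I)\hat\Theta$ has squared norm at most $C(1+\ell)$.

The blocks have size $n_b\asymp n/\log^2n$. An entry of $\hat\Theta^\top E_j$ is unbiased for the corresponding entry of $M_1$, with variance at most $C/n_b$. An entry of $E_{2j-1}^\top E_{2j}/(1+\ell)$ is unbiased for the corresponding entry of $M_2$, with variance at most
$$\frac C{(1+\ell)^2}\Big\{\frac{(1+\ell)^2}{n_b}+\frac{p+(1+\ell)^2}{n_b^2}\Big\}\le\frac{C\log^4n}n,$$
because $p/\ell^2=O(n)$. By Chebyshev's inequality, each such entry is within $C\log^2n/\sqrt n$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the same holds for the medians with probability $1-O(1/n)$. ∎

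### B.2 Proof of Proposition 2.4

The next lemma is the reason that no assumption on $Y\mid X$ is needed.

**Lemma B.1.** Let $Z\sim N(0,I_d)$ with $d\ge5$, and let $f:\mathbb R^d\to\mathbb C$ satisfy $|f|\le1$. Put $J(\zeta)=\mathbb E[f(Z)e^{i\zeta\cdot Z}]$. If $\zeta$ is uniform on the sphere of radius $\lambda$, then for $t\ge0$,
$$\mathbb P\Big(\big|J(\zeta)-e^{-\lambda^2/2}\,\mathbb Ef(Z)\big|>\frac{\lambda(C+t)}{\sqrt d}\Big)\le4e^{-ct^2}.$$

*Proof.* We have $|J(\zeta)-J(\zeta')|\le\mathbb E|(\zeta-\zeta')\cdot Z|\le|\zeta-\zeta'|$. Concentration on the sphere, applied to the real and imaginary parts, controls $J-\mathbb EJ$.

For fixed $z$, the variable $\zeta\cdot z$ has the law of $\lambda|z|\xi_1/|\xi|$. Comparing it with $\lambda\xi_1$ gives
$$\big|\mathbb EJ-e^{-\lambda^2/2}\mathbb Ef(Z)\big|\le\lambda\,\mathbb E\Big[\frac{|\xi_1|}{|\xi|}\,\big||Z|-|\xi|\big|\Big]\le\frac{C\lambda}{\sqrt d}.\qquad∎$$

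Condition on $\Theta^\top\hat\Theta$, which determines $O$, $H$ and $V$. Suppose the first two bounds of Proposition 2.3 hold, with $\tau_0=\tau\sigma^2/2$. Put
$$m_q(\omega)=\mathbb E\big[\mathbf 1\{S>q\}e^{i\omega\cdot O^\top T}\big].$$

A rotation that fixes the columns of $\Theta$ preserves the law of $\mathbf X$ and the matrix $\mathbf X\mathbf X^\top$, and it rotates $\hat\Theta$. Hence $\zeta=(I-\Theta\Theta^\top)\hat\Theta H^{-1/2}\omega$ is conditionally uniform on the sphere of squared radius $\omega^\top V\omega$ in dimension $p-K\ge cn$.

By (3), $\omega\cdot\tilde T=\omega\cdot O^\top T+\zeta\cdot Z$. Apply Lemma B.1 with $f(z)=\mathbb E[\mathbf 1\{S>q\}e^{i\omega\cdot O^\top T}\mid Z=z]$. Then apply Hoeffding's inequality on $I_2$, given $\hat\Theta$. For fixed $q$ and $|\omega|\le\rho$, we obtain
$$\Big|\frac1{|I_2|}\sum_{j\in I_2}\mathbf 1\{S_j>q\}e^{i\omega\cdot\tilde T_j}-e^{-\omega^\top V\omega/2}m_q(\omega)\Big|\le\frac{C\log n}{\sqrt n}.\tag{9}$$
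By enlarging $C$, the failure probability can be made smaller than any fixed power of $1/n$.

To make (9) uniform, choose $O(n)$ open or closed half-lines such that every $(q,\infty)$ lies between two of them whose probabilities under the law of $S$ differ by at most $1/n$. Take a union bound over these half-lines and a $1/n$-net of frequencies containing $0$. The case $\omega=0$ controls the empirical mass between two such half-lines. Both terms in (9) are $C$-Lipschitz in $\omega$ provided $|I_2|^{-1}\sum_j|\tilde T_j|\le C$, which holds with probability $1-O(\log n/n)$ by Chebyshev's inequality. Thus (9) holds for all $q$ and all $|\omega|\le\rho$ simultaneously.

By Proposition 2.3, replacing $(\tilde T_j,V)$ by $(\hat T_j,\hat V)$ increases the bound in (9) to at most $C\log^3n/\sqrt n$. Since $F_q(Ow)=\int e^{-i\omega\cdot w}m_q(\omega)\gamma_h(d\omega)$ and $|m_q|\le1$,
$$|\hat F_q(w)-F_q(Ow)|\le\gamma_h(|\omega|>\rho)+\frac{C\log^3n}{\sqrt n}\int_{|\omega|\le\rho}e^{\omega^\top\hat V\omega/2}\gamma_h(d\omega).$$
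The first term is at most $C\rho^Ke^{-h^2\rho^2/2}=C\rho^Kn^{-\beta}$. For large $n$ we have $\|\hat V\|\le(1+\tau)\sigma^2$, so the integral is at most $C\rho^Kn^{1/2-\beta+\tau/2}$. The total is at most $r/2$ for large $n$. ∎

## C Theoretical Proofs

### C.1 Proof of Theorem 2.5

Take $n$ so large that $r\le\alpha\mu/20$ and the event of Proposition 2.4 fails with probability at most $r$. Work on that event.

If $D(Ow)\ge\mu$, then $\hat D(w)\ge\mu-r$, and so
$$F_{\hat q}(Ow)\le\hat F_{\hat q}(w)+r\le\alpha\hat D(w)-2r\le\alpha D(Ow)-r .$$
This gives $\hat q\ge q^*(\alpha,\mu)$. Since $F_{\hat q}\le1$ off the event, it also gives $\mathbb EF_{\hat q}(w)\le\alpha D(w)$ whenever $D(w)\ge\mu$, which is (1).

Now let $q=q^*(\alpha-10r/\mu,\mu-2r)$. If $\hat D(w)\ge\mu-r$, then $D(Ow)\ge\mu-2r\ge\mu/2$. Hence
$$\hat F_q(w)\le\alpha D(Ow)-5r+r\le\alpha\hat D(w)-3r .$$
The function $\hat F_q$ changes with $q$ only at observed scores, so $\hat q\le q$. ∎

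### C.2 Lemmas for the Lower Bound

The lower bound hides an oscillation in the conditional law of $Y$. To show that it cannot be detected, we need to know how uncertain the true coordinates $T_i$ remain after all covariates have been seen.

For a $p\times p$ matrix $A\succeq0$, let $\nu_A$ be the law on the unit sphere with density proportional to $\exp(\theta^\top A\theta/2)$. It is classical that $\nu_A$ is a Gaussian law conditioned on its norm (see Kume and Wood, 2005). We need a quantitative version.

For $z>\|A\|$, let $g_z\sim N(0,(z-A)^{-1})$. The median of $|g_z|$ decreases continuously from $\infty$ to $0$. Let $z_*$ be the point where it equals $1$. To locate $z_*$, we will use that a median is within one standard deviation of the mean:
$$\big|\mathrm{med}\,|g_z|^2-\mathrm{tr}\,(z-A)^{-1}\big|\le\sqrt2\,\|(z-A)^{-1}\|_F.\tag{10}$$

**Lemma C.1.** Suppose $\|A\|\le Cp$, and let $g=g_{z_*}$. For every Borel subset $E$ of the sphere,
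$$\nu_A(E)\le C'p\;\mathbb P\big(g/|g|\in E,\ 1\le|g|\le1+1/p\big).$$

*Proof.* Since $|g|$ has median $1$, its covariance has norm at most $3$. Thus $|g|$ is a $\sqrt3$-Lipschitz function of a standard Gaussian vector. Gaussian isoperimetry gives
$$\mathbb P(1\le|g|\le1+1/p)\ge\Phi\big(1/(\sqrt3p)\big)-\tfrac12\ge c/p .$$
Given $|g|=t$, the direction $g/|g|$ has law $\nu_{t^2A}$. For $t\in[1,1+1/p]$ we have $(t^2-1)\|A\|\le3C$, so $\nu_{t^2A}\ge c\,\nu_A$. ∎

The next lemma lets us treat the rows of a randomly rotated matrix as independent.

**Lemma C.2.** Fix $k$, and let $m\ge k+1$. Let $\mathbf T$ be an $m\times k$ matrix with $\mathbf T^\top\mathbf T=m\Gamma\succ0$. Let $t_1,\dots,t_m$ be the rows of $\mathbf O\mathbf T$, where $\mathbf O$ is a uniform orthogonal matrix. For continuous $e:\mathbb R^k\to[-\frac12,\frac12]$,
$$\mathbb E\prod_{i=1}^m\{1+e(t_i)\}\le C_k\{1+\bar e(\Gamma)\}^m,\qquad\bar e(\Gamma)=\mathbb E\,e(\Gamma^{1/2}\xi).$$

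*Proof.* After a linear change of variables, we may assume $\Gamma=I$. Let $f_j$ be the density of a standard $k\times k$ Wishart matrix with $j\ge k+1$ degrees of freedom. It is proportional to $\det(G)^{(j-k-1)/2}e^{-\mathrm{tr}\,G/2}$. Stirling's formula gives
$$\sup f_j\asymp f_j(jI)\asymp j^{-d},\qquad d=k(k+1)/4 .$$

For i.i.d. standard Gaussian rows, let $\Pi(G)$ be the conditional mean of the product given that the Gram matrix is $G$. The function $\Pi$ is continuous, and the quantity to be bounded is $\Pi(mI)$. Moreover, $\Pi f_m$ is the density of the Gram matrix under the product of the measures $(1+e)\,dN(0,I_k)$.

Bound the first $k+1$ factors $1+e$ by $3/2$. Write each remaining factor as $\frac12+(\frac12+e)$, and divide it by its total mass $1+\bar e$. Each remaining row is then drawn independently from a mixture that gives weight at least $1/3$ to $N(0,I_k)$.

Given the mixture components, the Gram matrix is the sum of a Wishart matrix with $j$ degrees of freedom and an independent matrix. Its density is therefore at most $Cj^{-d}$. The variable $j-k-1$ dominates $\mathrm{Bin}(m-k-1,1/3)$, so $\mathbb Ej^{-d}\le Cm^{-d}$. It follows that $\Pi f_m\le C(1+\bar e)^mm^{-d}$ almost everywhere, and by continuity at $mI$. Divide by $f_m(mI)$. ∎

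**Lemma C.3.** Let $\theta$ be a unit vector, and let $\mathbf X_0$ have $N=n+1$ independent $N(0,I+\ell\theta\theta^\top)$ rows. Fix $s>\max\{1,\sqrt\kappa\}$, and put
$$b=\frac\ell{1+\ell},\qquad A_0=b\,\mathbf X_0^\top\mathbf X_0,\qquad z_0=bp\{1+\delta x(s)\}\asymp p .$$
With high probability $z_0>\|A_0\|$, and $\Omega=(z_0-A_0)^{-1}$ and $t_0=\mathrm{tr}\,\Omega$ satisfy
$$\|\Omega\|\le\frac C{p\delta},\qquad\|\Omega\|_F^2\le\frac Cp,\qquad\theta^\top\Omega\theta\le\frac Cp,\qquad c\le t_0\le C,$$
$$(1+\ell)(1/t_0-1)=s\sqrt\kappa-1+o(1).\tag{11}$$

*Proof.* Use (7), where now $\mathbf T\sim N(0,I_N)$ is a vector independent of $\mathbf G$. Fix $s'$ strictly between $\max\{1,\sqrt\kappa\}$ and $s$. By (F2) and the Hanson–Wright inequality,
$$\frac aN\mathbf T^\top(x(s')-\mathbf G)^{-1}\mathbf T=\frac{\delta+\sqrt\kappa}{\delta+s'}+o(1)<1 .$$
Hence the top eigenvalue of $\mathbf G+(a/N)\mathbf T\mathbf T^\top$ is below $x(s')$. This gives $z_0-\|A_0\|\ge cp\delta$, and the bound on $\|\Omega\|$.

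At most $N$ eigenvalues of $\Omega$ differ from $1/z_0$, so $\|\Omega\|_F^2\le p/z_0^2+CN/(p\delta)^2\le C/p$. From $\Omega=(I+\Omega A_0)/z_0$ and $|\mathbf T|^2\le2N$, we get
$$\theta^\top\Omega\theta\le\{1+2N(1+\ell)\|\Omega\|\}/z_0\le C/p .$$

The matrices $\mathbf X_0^\top\mathbf X_0$ and $\mathbf X_0\mathbf X_0^\top$ have the same nonzero eigenvalues. By (F2) and rank-one interlacing,
$$bt_0=\frac{1-\delta^2}{1+\delta x(s)}+\frac\delta{\delta+s}+o(\delta)=\frac1{1+\delta s}+o(\delta),$$
where we used $1+\delta x(s)=(1+\delta s)(1+\delta/s)$. Thus $c\le t_0\le C$, and $(1+\ell)/t_0=\ell(1+\delta s)+o(1)$. This is (11). ∎

### C.3 Proof of Theorem 2.6

On $\mathcal P_0$ we have $F_q=(1-q)D$ for $q\in[0,1]$. For $\kappa>1$, Theorem 2.5 therefore gives $\Delta_n\le10r/\mu+O(\log n/n)$. Since $\tau$ is arbitrary, this proves the upper bound.

For the lower bounds it suffices to treat $K=1$. For larger $K$, append $K-1$ known directions with independent standard Gaussian latent coordinates. They carry no information, they change $p$ by $K-1$, and they multiply each expectation involving $\psi$ by a constant. In all the constructions below, the conditions on $B$ and $\mu$ ensure that, for large $n$, the laws belong to $\mathcal P$ and satisfy $D(0)\ge\mu$.

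**Step 1: Validity forces an excess under a perturbed law.** Draw $\theta=\Theta$ uniformly from the sphere. We compare two experiments with the same covariates.

- Under $\mathbb P_0$, the labels are uniform and independent of the covariates.
- Under $\mathbb P_1$, a label has conditional density $1+U\chi(y)$, where $\chi(y)=\mathbf 1\{y>1-\alpha\}-\alpha$. The variable $U\in[-1,1]$ is attached to the observation and is specified below.

Fix a valid method, and let $\mathrm{ex}=\mathrm{Leb}(\hat C(X_{n+1})\setminus[0,1-\alpha])$. Under $\mathbb P_1$, the conditional probability of $\{Y>1-\alpha\}$ is $\alpha+\alpha(1-\alpha)U$, and the label density is at most $2$. Also,
$$\mathbf 1\{Y\notin\hat C\}\ge\mathbf 1\{Y>1-\alpha\}-\mathbf 1\{Y\in\hat C,\ Y>1-\alpha\}.$$
Validity at $w=0$ thus implies
$$\mathbb E_1[\mathrm{ex}]\ge\tfrac12\alpha(1-\alpha)\,\mathbb E[\psi(T)U].\tag{12}$$

Let $L$ be the likelihood ratio of the data, with $\theta$ integrated out. For any event $\mathcal E$ determined by the covariates and any integer $k\ge2$, Hölder's inequality gives
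$$\mathbb E_1[\mathrm{ex}]\le\big(\mathbb E_0[L^k\mathbf 1_{\mathcal E}]\big)^{1/k}\big(\mathbb E_0[\mathrm{ex}]\big)^{1-1/k}+\mathbb P(\mathcal E^c).\tag{13}$$
The quantity $\mathbb E_0[\mathrm{ex}]$ is at most the supremum in (4).

Taking $U\equiv n^{-1/2}$ gives $\mathbb E_0L^k\le(1+2^k/n)^{n}\le C_k$. Since $k$ is arbitrary, (12) and (13) yield $\Delta_n\ge n^{-1/2-o(1)}$. This settles the case $h^2(\kappa-1)\ge1$.

**Step 2: A formula for the moments.** In the remaining constructions, given $\theta$, row $i$ has law $N(0,I+\ell_i\theta\theta^\top)$ for a known $\ell_i$. The posterior of $\theta$ given the covariates is then $\nu_A$, where
$$A=\sum_i\frac{\ell_i}{1+\ell_i}X_iX_i^\top .$$
We perturb the labels on a block $\mathbf X_1$ of $m$ rows with a common value of $\ell_i$. On that block $U=u(T)$, where $u$ is continuous and $|u|\le\eta\le2^{-k}$. Elsewhere $U=0$. Then
$$L=\int\prod_{i\text{ in the block}}\Big\{1+u\Big(\frac{\theta\cdot X_i}{\sqrt{1+\ell}}\Big)\chi(Y_i)\Big\}\,\nu_A(d\theta).$$

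Given the covariates, draw $\theta^1,\dots,\theta^k$ independently from $\nu_A$. Let $\mathbf T$ have columns $\mathbf X_1\theta^j/\sqrt{1+\ell}$, and let $\Gamma=\mathbf T^\top\mathbf T/m$. This matrix is almost surely positive definite. Define
$$e(t)=\int_0^1\prod_{j=1}^k\{1+u(t_j)\chi(y)\}\,dy-1=\sum_{J\subseteq[k],\,|J|\ge2}\Big(\int_0^1\chi^{|J|}\Big)\prod_{j\in J}u(t_j).$$
Thus $|e|\le2^k\eta^2\le1/2$. Integrating $L^k$ over the labels gives the posterior mean of the product of $1+e$ over the rows of $\mathbf T$.

The map $\mathbf X_1\mapsto\mathbf O\mathbf X_1$ preserves the law of the covariates, as well as $A$ and $\Gamma$. If it also preserves $\mathcal E$, then Lemma C.2 gives
$$\mathbb E_0[L^k\mathbf 1_{\mathcal E}]\le C_k\,\mathbb E\big[\mathbf 1_{\mathcal E}\exp\{m\,\bar e(\Gamma)\}\big].\tag{14}$$
We control $\Gamma$ through Lemma C.1 and the matrix
$$\mathbf V=\mathbf X_1(z_*-A)^{-1}\mathbf X_1^\top/(1+\ell).$$

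**Step 3: Posterior uncertainty above the threshold.** Suppose $0<h^2(\kappa-1)<1$. Fix $h^2<v<v'<1/(\kappa-1)$. Choose $s>\sqrt\kappa$ and $R>1$ such that
$$s\sqrt\kappa-1+R^{-2}<1/v'.$$

Call an observation *rare* with probability $1/\log n$. For a rare observation, let $T\sim N(0,R^2)$ and $U=u(T)$. Otherwise, let $T\sim N(0,1)$ and $U=0$. The rare observations are too few to affect the moment bounds, while their wide spread makes their true coordinates as uncertain as possible.

We give the statistician a larger experiment: $N=n+1$ ordinary rows $\mathbf X_0$ and $m=\lceil2N/\log n\rceil$ rare rows $\mathbf X_1$, all labeled. By drawing the types independently, one can generate from it the original calibration sample and test input. This fails only if more than $m$ rare rows are needed, which has probability at most $e^{-cm}$. Setting $\mathrm{ex}=0$ in that case costs at most $e^{-cm}$ in (12).

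For rare rows, $1+\ell_1=R^2(1+\ell)$. Put $b_1=\ell_1/(1+\ell_1)$, so that $A=A_0+b_1\mathbf X_1^\top\mathbf X_1$. We claim that
$$\mathcal E=\{\|A\|\le Cp,\ \ \mathbf V\succeq v'I_m\}$$
holds with high probability.

Condition on $\theta$ and on an $\mathbf X_0$ satisfying Lemma C.3. The rows of $\mathbf X_1\Omega^{1/2}$ are Gaussian with covariance $\Omega'=\Omega+\ell_1\Omega^{1/2}\theta\theta^\top\Omega^{1/2}$. The rank-one term has norm at most $C/(p\delta)=C\delta/N$. By the Hanson–Wright inequality and a net of the sphere in $\mathbb R^m$, the matrix $Q=\mathbf X_1\Omega\mathbf X_1^\top$ satisfies, with high probability,
$$\|Q-t_0I\|\le C\big(\delta/N+\sqrt m\,\|\Omega'\|_F+m\|\Omega'\|\big)\le C\delta\sqrt{m/N}=o(\delta).$$
Combining this with (11) gives
$$(1+\ell)(Q^{-1}-b_1I)=\{s\sqrt\kappa-1+R^{-2}\}I+o(1).\tag{15}$$
In particular, $I-b_1Q\succeq c\delta I$. Hence $\|A\|<z_0\le Cp$, and the Woodbury identity yields
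$$(z_0-A)^{-1}=\Omega+b_1\Omega\mathbf X_1^\top(I-b_1Q)^{-1}\mathbf X_1\Omega,\qquad\mathbf X_1(z_0-A)^{-1}\mathbf X_1^\top=(Q^{-1}-b_1I)^{-1}.$$

With high probability,
$$\|\mathbf X_1\Omega\|_F^2\le2m\big(\|\Omega\|_F^2+\ell_1\theta^\top\Omega^2\theta\big)\le Cm/p .$$
The correction to $\Omega$ in the Woodbury identity is therefore positive semidefinite with trace at most $Cm/(p\delta)=o(\delta)$. By (11), $t_0\le1-c\delta$. Also $\|\Omega\|_F=o(\delta)$. Inequality (10) now shows that $\mathrm{med}\,|g_{z_0}|<1$, so $z_*<z_0$. Consequently
$$\mathbf V\succeq\{(1+\ell)(Q^{-1}-b_1I)\}^{-1}\succeq v'I$$
by (15). This proves the claim.

**Step 4: Hiding an oscillation.** Fix $k$, and condition on covariates in $\mathcal E$. Let $g^1,\dots,g^k$ be independent copies of $g_{z_*}$. The vectors $\mathbf X_1g^j/\sqrt{1+\ell}$ are independent $N(0,\mathbf V)$. Their Gram matrix is at least $\frac12(v+v')mI$ with probability $1-e^{-cm}$. On the shell in Lemma C.1, dividing by $|g^j|$ rescales each vector by $1+O(1/p)$. Applying that lemma to each of the $k$ draws gives
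$$\mathbb P(\mathcal E,\ \Gamma\not\succeq vI)\le(Cp)^ke^{-cm}.$$

Choose
$$u(t)=\eta\cos(\omega t),\qquad\eta=1/\log n,\qquad\omega^2=(\log n)/v .$$
Under $N(0,\Gamma)$, the mean of $\prod_{j\in J}\cos(\omega t_j)$ is an average of terms $\exp(-\omega^2\varsigma^\top\Gamma\varsigma/2)$, over sign vectors $\varsigma$ supported on $J$. If $\Gamma\succeq vI$ and $|J|\ge2$, each term is at most $e^{-\omega^2v}=1/n$. In that case $\bar e(\Gamma)\le2^k/n$. In every case $\bar e(\Gamma)\le2^k\eta^2$. Since $\log p=O(\log n)$, (14) gives
$$\mathbb E_0[L^k\mathbf 1_{\mathcal E}]\le C_k\big\{e^{2^km/n}+(Cp)^ke^{-cm+2^k\eta^2m}\big\}=O(1).$$

On the other hand, a Gaussian integral gives
$$\mathbb E[\psi(T)U]=\frac{\eta}{\log n}\cdot\frac{\exp\{-\omega^2/(2h^{-2}+2R^{-2})\}}{\sqrt{1+R^2/h^2}}\ge\frac{c\,n^{-h^2/(2v)}}{\log^2n}.$$
Because $v>h^2$, this dominates $\mathbb P(\mathcal E^c)+e^{-cm}$. By (12) and (13),
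$$\Delta_n\ge c\,\big(n^{-h^2/(2v)}/\log^2n\big)^{k/(k-1)}.$$
Letting $k\to\infty$ and $v\uparrow1/(\kappa-1)$ proves part 2.

**Step 5: Below the threshold.** Suppose $\kappa<1$. Let $T\sim N(0,1)$ for all observations, and perturb all $m=N=n+1$ rows. Thus $\mathbf X_1=\mathbf X_0$ and $A=A_0$. Take $k=2$.

The functions $1$, $t^2$ and $\psi(t)$ are linearly independent. There is therefore a continuous even function $u_0$ with $|u_0|\le1$ such that
$$\mathbb Eu_0(T)=\mathbb E[T^2u_0(T)]=0,\qquad\mathbb E[\psi(T)u_0(T)]>0 .$$
Set $u=\eta u_0$, where $\eta$ is a small constant.

The function $\bar e$ is smooth near $I$. By the heat equation for Gaussian densities, its derivatives of order $j$ at $I$ are combinations of products $\mathbb E[u(T)\mathrm{He}_i(T)]\,\mathbb E[u(T)\mathrm{He}_{2j-i}(T)]$, where $\mathrm{He}_i$ is the Hermite polynomial of degree $i$. Since $u$ is orthogonal to all polynomials of degree at most $3$, these products vanish for $j\le3$. Hence
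$$|\bar e(\Gamma)|\le C\eta^2\min\{1,\|\Gamma-I\|^4\}.\tag{16}$$

Apply Lemma C.3 with $1<s<1/\sqrt\kappa$. Now (11) gives $t_0\ge1+c\delta$, so (10) gives $z_*>z_0$. It follows that $\|\mathbf V\|\le\|\mathbf X_0\|^2\|\Omega\|/(1+\ell)\le C$. Thus
$$\mathcal E=\{\|A\|\le Cp,\ \ \|\mathbf V\|\le C\}$$
holds with high probability.

Each pair $(\mathbf X_0,\theta^j)$ has the law of $(\mathbf X_0,\theta)$, so each diagonal entry of $\Gamma$ is a chi-squared variable with $N$ degrees of freedom, divided by $N$. For the off-diagonal entry, condition on covariates in $\mathcal E$ and on a $\theta^2$ with $\Gamma_{22}\le2$. If $\theta^1$ is replaced by $g_{z_*}$, then $\Gamma_{12}$ becomes a centered Gaussian variable with variance at most $C/N$. Lemma C.1 therefore gives
$$\mathbb P(\mathcal E,\ \|\Gamma-I\|>t)\le Cp\,e^{-cNt^2},\qquad0<t\le1.\tag{17}$$

Insert (16) into (14). The region $\|\Gamma-I\|\le N^{-1/4}$ contributes $O(1)$. By (17), each region $t<\|\Gamma-I\|\le2t$ with $N^{-1/4}\le t\le1$ contributes at most $Cp\exp(-cNt^2+C\eta^2Nt^4)$. The region $\|\Gamma-I\|>1$ satisfies the same bound with $t=1$. For small $\eta$, these $O(\log n)$ dyadic contributions sum to $o(1)$.

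Thus $\mathbb E_0[L^2\mathbf 1_{\mathcal E}]=O(1)$. The right side of (12) is a positive constant, so (13) proves part 1. ∎

### C.4 Proof of Theorem 2.7

Put $b=\ell/(1+\ell)$. In model (5), $T=\sqrt b\,W+\sqrt{1-b}\,\xi$. Hence Assumption 2.1 holds with a larger constant $B$, and Proposition 2.4 applies, with $h=1$, whenever $\kappa>1$.

**Part 1.** Let $f_q(t)=\mathbb P(S>q\mid T=t)$. The component of $X$ orthogonal to $\Theta$ is independent of $(W,T)$, and $Y\perp W\mid X$. The worst conditional miscoverage of the threshold $q$ is therefore $\Psi(f_q)$, where
$$\Psi(f)=\max_{|w|\le w_{\max}}\mathbb E\,f\big(\sqrt b\,w+\sqrt{1-b}\,\xi\big).$$

Let $\mathcal K$ be the set of pairs $(G,f)$, where $G$ is a law on $\mathbb R^K$ with fourth moment at most $B$, and $f\in L^\infty$ satisfies $0\le f\le1$. With the weak and weak-$*$ topologies, $\mathcal K$ is compact and metrizable. Let $p_G>0$ be the density of $T$ when $W\sim G$, and define
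$$\mathcal M(G,f)=\big(\psi*p_G,\ \psi*(fp_G)\big).$$

The map $\mathcal M$ is injective, because Gaussian convolution is injective. It is also continuous into the supremum norm. Indeed, weak convergence of $G$ gives convergence of $p_G$ in $L^1$, and hence pointwise convergence of both components. The components are uniformly Lipschitz and vanish uniformly at infinity, so the convergence is uniform. The functional $\Psi$ is continuous, by pointwise convergence and equicontinuity in $w$.

By compactness, there is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that
$$|\Psi(f)-\Psi(f')|\le\varpi\big(\|\mathcal M(G,f)-\mathcal M(G',f')\|_\infty\big)\quad\text{on }\mathcal K.$$

Replace step 3 of Algorithm 1 by the following rule. Choose the smallest $q$ for which every $(G,f)\in\mathcal K$ with $\|\mathcal M(G,f)-(\hat D,\hat F_q)\|_\infty\le r$ satisfies $\Psi(f)\le\alpha-r$. If there is none, set $\hat q=\infty$.

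On the event of Proposition 2.4, the true pair, rotated by $O$, is among these pairs, and rotation does not change $\Psi$. Hence $\Psi(f_{\hat q})\le\alpha-r$. For large $n$ the event fails with probability at most $r$, which gives (6). For the finitely many other $n$, return the whole label space.

On the same event, every $q$ with $\Psi(f_q)\le\alpha-r-\varpi(2r)$ passes the test. This proves part 1 with $\epsilon_n=r+\varpi(2r)$.

**Part 2.** Take $W\sim N(0,I_K)$. Then $T\sim N(0,I_K)$, and conditioning on $W=0$ reweights the law of $(X,Y)$ by a multiple of $\exp(-\ell|T|^2/2)$. Requirement (6) at $w=0$ is thus the inequality in (1) at $w=0$, with $h^2=1/\ell$. Steps 1, 2 and 5 of Appendix C.3 use validity only at $w=0$ and only for this covariate law, so they apply unchanged. ∎
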